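\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Covariance and the Kolmogorov--Szeg\H{o} theorem\\ for stationary stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We attach to every non-degenerate $\al$-stable random vector a canonical positive definite matrix, which is the covariance matrix if $\al=2$. In every dimension its determinant gives the entropy of the vector within $(2/\al-1)\ln 2$ per coordinate. These matrices yield a spectral density $g$ for every stationary $\al$-stable field on $\ZZ^d$ with non-degenerate finite-dimensional distributions. For $0<p<\al$ we prove that the $L^p$ error of the best nonlinear prediction from a half-space is comparable to $\exp(\frac12\int\ln g)$, with constants depending only on $\al$ and $p$. Thus the field is deterministic exactly when Szeg\H{o}'s integral diverges. No moving average structure, symmetry or ergodicity is assumed. Kolmogorov's interpolation formula holds, up to constants, as an upper bound for all such fields, and as a two-sided bound for linear fields with symmetric stable innovations. For these linear fields, if the transfer function is non-zero almost everywhere, $g$ is proportional to the spectral density of the limit of the spectral covariance matrices.

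\medskip
\noindent\textit{MSC 2020.} Primary 60G52, 60G25; secondary 60G60, 60E07, 94A17.
\end{abstract}

\section{Introduction}

This paper takes up the question behind the work of Paulauskas \cite{P76,P13} and of Damarackas and Paulauskas \cite{DP16,DP17}: what can do the job of the covariance when the variance is infinite? In \cite{DP16} the decay of the spectral covariance was found for a class of linear random fields. Here we consider arbitrary stationary stable fields and look for a covariance that does one of its classical jobs, namely to tell how well the field can be predicted.

We begin with the definitions; see \cite{ST}. A random vector $X$ in $\RR^n$ is $\al$-stable, $0<\al\le2$, if for all $a,b>0$ and independent copies $X',X''$ the sum $aX'+bX''$ is distributed as a translate of $(a^\al+b^\al)^{1/\al}X$. It is \emph{non-degenerate} if it is not concentrated on an affine hyperplane. It then has a bounded density, finite moments of orders $0<p<\al$, and finite differential entropy $h(X)$. A field is called $\al$-stable, or non-degenerate, if all vectors $X_\La=(X_t)_{t\in\La}$ with finite $\La\subset\ZZ^d$ are. A symmetric $\al$-stable ($S\al S$) vector with $\al<2$ satisfies
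\[
\EE\exp\{{\rm i}\langle\theta,X\rangle\}=\exp\Big\{-\int_{\mathbb S^{n-1}}|\langle\theta,s\rangle|^\al\,\Gamma(\dd s)\Big\}
\]
with a unique symmetric measure $\Gamma$. Its \emph{spectral covariance matrix} \cite{P76} is
\begin{equation}\label{R}
R(X)=\int_{\mathbb S^{n-1}}ss^T\,\Gamma(\dd s).
\end{equation}
For $n=2$ the off-diagonal entry is the quantity studied in \cite{DP16}.

Fix a total order on $\ZZ^d$ compatible with addition, for example the lexicographic one, and call the half-space $\mathcal P=\{t:t<0\}$ the past. Let $r$ be a positive semidefinite function on $\ZZ^d$, and let $w$ be the density of the absolutely continuous part of its spectral measure. Integrals without limits will be taken over $\TT^d$ with respect to the normalized Haar measure. For finitely supported $b$ put $r[b]=\sum_{s,t}b_sb_tr(s-t)$. The theorems of Szeg\H{o}, Kolmogorov and Helson--Lowdenslager (see \cite{Kol,HL}, \cite[Ch.~8]{Rud} and \cite[Lemma~2.1]{BDQ}) state that
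\begin{equation}\label{class}
\inf_{b_0=1,\ b_t=0\ (t>0)}r[b]=\exp\int\ln w,\qquad \inf_{b_0=1}r[b]=\Big(\int w^{-1}\Big)^{-1}.
\end{equation}
For a Gaussian field these are the mean square errors of prediction and of interpolation.

For $\al<2$ most of the theory concerns linear predictors; see \cite{CS,CHW,CMP,KSS}. These need not be optimal, and they do not decide whether $X_0$ is a function of its past. For moving averages, Kanter \cite{Kan} and Shepp, Slepian and Wyner \cite{SSW} bounded the nonlinear prediction error from below by means of entropy. A general stationary stable field has neither independent innovations nor a transfer function, and we know of no earlier analogue of \eqref{class} for the whole class.

Our covariance is defined as follows. Throughout, $G_S$ denotes a centred Gaussian vector with covariance matrix $S$, independent of the other variables. Given $X+G_S$, the vector $X$ has a finite conditional covariance matrix, equal to that of $G_S$. We ask for a positive definite $S$ such that
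\begin{equation}\label{fix}
\EE\Cov(X\mid X+G_S)=\tfrac12S .
\end{equation}
If $X$ is Gaussian, the solution is its covariance matrix. For general laws \eqref{fix} says nothing about small scales: a standard normal variable rounded to a fine lattice has a solution close to $1$, but has no density. We show that a non-degenerate stable law has exactly one solution, and that this solution determines the entropy up to a bounded amount per coordinate. For a stationary field the solutions converge to a covariance function, and the first formula in \eqref{class} then gives the nonlinear prediction error up to constant factors.

Two limitations should be stated. In general the covariance is obtained by an iteration and a limit, not by a closed formula. Also, for interpolation we prove a lower bound only for linear $S\al S$ fields.

Section 2 contains three theorems: on vectors, on stationary fields, and on the relation to the spectral covariance. They are proved in Sections 3, 4 and 5.

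\section{Covariance of stable laws and prediction errors}

Symmetric matrices are ordered as quadratic forms, and $I$ is the identity matrix. We put
\[
\g=\frac{2\al}{4-\al},\qquad\text{so that}\qquad \frac1\g=\frac2\al-\frac12 .
\]

\begin{teo}\label{T1}
Let $X$ be a non-degenerate $\al$-stable vector in $\RR^n$, $0<\al\le2$.
\begin{enumerate}
\item Equation \eqref{fix} has a unique positive definite solution $\Sigma(X)$. If $B$ has full row rank and $Z$ is an $\al$-stable vector, possibly degenerate, independent of $X$, then
\begin{equation}\label{marg}
\Sigma(BX+Z)\ge B\,\Sigma(X)B^T .
\end{equation}
Equality holds if $B$ is invertible and $Z=0$.
\item With $G=G_{\Sigma(X)}$,
\[
h(X+G)-\min\big(h(X),h(G)\big)\le\frac{n\ln2}{\g},\qquad |h(X)-h(G)|\le n\Big(\frac2\al-1\Big)\ln2 .
\]
\item $h(X_1\mid X_2,\dots,X_n)\le h(G_1\mid G_2,\dots,G_n)+\g^{-1}\ln2$.
\end{enumerate}
\end{teo}

Part 2 is an analogue for stable laws of Milman's ellipsoid \cite{Mil}, whose entropy form for log-concave and certain convex measures is due to Bobkov and Madiman \cite{BM}. As there, it gives a reverse entropy power inequality. Indeed, let $X,Y$ be independent non-degenerate $\al$-stable vectors. Volume-preserving linear maps bring them to a position with $\Sigma(X)=aI$ and $\Sigma(Y)=bI$. The sum $(X+G_{aI})+(Y+G_{bI})$ carries no more information about $(X,Y)$ than its two terms together, so $h(X+Y)\le h(G_{(a+b)I})+2n\g^{-1}\ln2$. Hence, in this position,
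\[
e^{2h(X+Y)/n}\le C_\al\big(e^{2h(X)/n}+e^{2h(Y)/n}\big).
\]

For a field $X$, a set $F\subset\ZZ^d\setminus\{0\}$ and $0<p<\al$, define
\[
e_p(F)=\inf_V\big(\EE|X_0-V|^p\big)^{1/p},
\]
where $V$ runs over all measurable functions of $(X_t)_{t\in F}$. The field is \emph{deterministic} if $X_0$ is almost surely a function of its past, that is, if $e_p(\mathcal P)=0$. The letter $C$ denotes positive constants that depend only on $\al$ and $p$, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. We use the conventions $e^{-\infty}=0$ and $1/\infty=0$.

\begin{teo}\label{T2}
Let $X$ be a stationary non-degenerate $\al$-stable field on $\ZZ^d$, and let $0<p<\al\le2$.
\begin{enumerate}
\item The limit $r(s-t)=\lim_{\La\uparrow\ZZ^d}\Sigma(X_\La)_{s,t}$ exists and is positive semidefinite. Denote by $g=g_X$ the density of the absolutely continuous part of its spectral measure.
\item The prediction error satisfies
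\[
e_p(\mathcal P)\asymp\exp\Big(\frac12\int\ln g\Big).
\]
In particular, $X$ is deterministic if and only if $\int\ln g=-\infty$.
\item The interpolation error satisfies $e_p(\ZZ^d\setminus\{0\})\le C\big(\int g^{-1}\big)^{-1/2}$.
\item If $b\ne0$ is finitely supported and $\hat b(\theta)=\sum_tb_te^{-{\rm i}\langle t,\theta\rangle}$, then $g_{b*X}=|\hat b|^2g_X$ almost everywhere.
\end{enumerate}
\end{teo}

The excluded fields are deterministic: one solves a non-trivial affine relation for the variable with the largest index and uses stationarity. Part 4 says that $g$ responds to finite filters exactly as an ordinary spectral density does.

We now return to the spectral covariance. By a \emph{linear field} we mean
\begin{equation}\label{lin}
X_t=\sum_{k\in\ZZ^d}c_{t-k}\e_k,\qquad 0<\sum_k|c_k|^\al<\infty,
\end{equation}
where the $\e_k$ are independent with characteristic function $e^{-|\theta|^\al}$. Such a field is non-degenerate, because a non-zero trigonometric polynomial vanishes only on a null set. Put $\kappa=\Sigma(\e_0)$, a positive number depending only on $\al$.

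\begin{teo}\label{T3}
Let $X$ be a stationary non-degenerate $S\al S$ field on $\ZZ^d$, and let $0<p<\al<2$.
\begin{enumerate}
\item The limit $\rho_\infty(s-t)=\lim_{\La\uparrow\ZZ^d}R(X_\La)_{s,t}$ exists and is positive semidefinite. If $f$ is the density of the absolutely continuous part of its spectral measure, then
\[
e_p(\mathcal P)\ge C^{-1}\exp\Big(\frac1\al\int\ln f\Big).
\]
\item If $X$ is the linear field \eqref{lin}, then $f=\|c\|_2^{\al-2}|\hat c|^2$. If, moreover, $\hat c\neq0$ almost everywhere, then $g=\kappa|\hat c|^2=\kappa\|c\|_2^{2-\al}f$ almost everywhere.
\item For every linear field \eqref{lin},
\[
e_p(\mathcal P)\asymp\exp\int\ln|\hat c|,\qquad e_p(\ZZ^d\setminus\{0\})\asymp\Big(\int|\hat c|^{-2}\Big)^{-1/2}.
\]
\end{enumerate}
\end{teo}

Thus Szeg\H{o}'s condition for $f$ always excludes determinism, and for linear fields it is also necessary. It is not necessary in general. Take $X_t=A^{1/2}\eta_t$, with a positive $\al/2$-stable $A$ and independent standard normal $\eta_t$. This field is not deterministic, but $R(X_\La)$ is a multiple of $I$ of order $|\La|^{\al/2-1}$, so $f=0$.

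Nonlinear estimators are essential. For $X_t=\e_t-\e_{t-1}$ and $\al\le1$, the interpolation error is zero by part 3. Yet every finite sum $\sum b_tX_t$ with $b_0=1$ has scale parameter $(\sum_k|b_k-b_{k+1}|^\al)^{1/\al}\ge1$.

The filters of \cite{DP16} are supported in a quadrant and have $c_{0,0}\ne0$. By \eqref{class} they satisfy $\int\ln|\hat c|\ge\ln|c_{0,0}|$, so all parts of Theorem \ref{T3} apply. For an exact product filter $\rho_\infty(n,m)=\rho_\infty(n,-m)$. The difference between these two quadrants, found in \cite{DP16} for two-point windows $\La$, therefore disappears as the window grows.

\section{Proof of Theorem \ref{T1}}

Below, $\eta$ is a standard normal vector of the appropriate dimension, independent of the other variables, and $\MI(\cdot\,;\cdot)$ is mutual information.

\subsection{Fisher information and entropy}

Let $Y=W+G_S$, with an arbitrary vector $W$ and $S>0$. The score $\phi_Y=S^{-1}\EE[G_S\mid Y]$ is the unique function of $Y$ such that $\EE\,\phi_YF(Y)=\EE\nabla F(Y)$ for all bounded smooth $F$ with bounded gradient. The Fisher matrix $J(Y)=\EE\,\phi_Y\phi_Y^T$ does not change under translations of $Y$. It is positive definite, as one sees by taking $F(y)=\arctan\langle a,y\rangle$, and
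\begin{equation}\label{cov}
\EE\Cov(G_S\mid Y)=S-SJ(Y)S .
\end{equation}
Let $B$ have full row rank, let $Y'$ be independent of $Y$, and put $\tilde Y=BY+Y'$. Then
\begin{equation}\label{dp}
B^T\phi_{\tilde Y}=\EE[\phi_Y\mid\tilde Y],\qquad J(\tilde Y)^{-1}\ge BJ(Y)^{-1}B^T
\end{equation}
(cf.\ \cite{Zam}). The identity follows from the characterization of the score. It gives $B^TJ(\tilde Y)B\le J(Y)$, which is equivalent to the inequality.

Define
\[
Q_X(S)=J(X+G_S)^{-1}-S .
\]
Since $X$ has a density, the left side of \eqref{cov} is positive definite, and so $Q_X(S)>0$. By \eqref{cov}, equation \eqref{fix} is equivalent to $Q_X(S)=S$. From \eqref{dp} we get, for $Z$ independent of $X$,
\begin{equation}\label{Q}
Q_{BX+Z}(BSB^T)\ge BQ_X(S)B^T,\qquad Q_X(S+AA^T)\ge Q_X(S).
\end{equation}
For the second inequality take $Y=(X+G_S,\eta)$ and $B=(I,A)$. The first is an equality if $B$ is invertible and $Z=0$.

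We also need the relation between information and mean square error. If $\EE|U|^q<\infty$ for some $q>0$ and $Z$ is any random vector, then
\begin{equation}\label{immse}
h(\la U+\eta\mid Z)-h(\eta)=\int_0^\la\EE\big|\eta-\EE[\eta\mid uU+\eta,Z]\big|^2\,\frac{\dd u}{u}.
\end{equation}
This is proved in \cite{GSV} for finite variance, and the general case follows by truncation. Let $D_j$ be the integer part of $U$ if that lies outside the cube $[-j,j]^{\dim U}$, and let $D_j=0$ otherwise. Given $(Z,D_j)$ the vector $U$ is bounded, so \eqref{immse} holds with $(Z,D_j)$ in place of $Z$. This changes the left side by at most the discrete entropy of $D_j$, which tends to zero. The $\sigma$-fields $\sigma(D_j)$ decrease, and almost surely $D_j=0$ eventually. Hence the integrands increase to the one in \eqref{immse}.

For an orthogonal projection $P$, formula \eqref{immse} gives de Bruijn's identity
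\begin{equation}\label{bruijn}
h(X+G_{S+\tau P})-h(X+G_S)=\frac12\int_0^\tau\tr\big(PJ(X+G_{S+tP})\big)\,\dd t .
\end{equation}
To see this, put $Y_0=X+G_{S-t_0P}$ with a small $t_0>0$, take $U=PY_0$ and $Z=(I-P)Y_0$, and substitute $u=(t_0+t)^{-1/2}$.

Finally, $h(X+\eta/\la)\to h(X)$ as $\la\to\infty$. Indeed, $h(X+\eta/\la)\ge h(X)$. The opposite bound in the limit follows from the lower semicontinuity of relative entropy with respect to the density ${\rm const}\cdot e^{-|x|^q}$, $0<q<\al$, and the convergence of the $q$th moments.

\subsection{The main inequality}

\begin{lem}\label{main}
For $S>0$ and $\la\ge1$,
\[
\la^\g Q_X(S)\le Q_{\la X}(S)\le\la^2Q_X(S).
\]
\end{lem}

The proof uses two devices from the entropic central limit theorem: the variance drop of \cite{ABBN,MB}, and the Hermite expansion of a score (cf.\ \cite{Bar}). We apply the first to the stable part and the second to the Gaussian part, and let the two parts grow at different rates.

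\begin{proof}
By \eqref{Q}, $Q_{\la X}(S)=\la^2Q_X(S/\la^2)\le\la^2Q_X(S)$. For the lower bound we may assume $S=I$. Put $K=J(X+\eta)$, so that $0<K<I$.

Fix $k\ge1$ and let $v=\sqrt{k/(k+1)}$. Take independent copies $Z_0,\dots,Z_k$ of $k^{-1/\al}X$. The sums $W_i=\sum_{j\ne i}Z_j$ all have the law of one translate of $X$. Put
\[
\tilde\eta=\eta+G_{(1/v-1)I},\qquad Y=Z_0+\dots+Z_k+\tilde\eta .
\]
Fix $a\in\RR^n$ and let $\xi_i=\langle a,\phi_{W_i+\eta}\rangle$. By \eqref{dp}, $\langle a,\phi_Y\rangle=\EE[\xi_i\mid Y]$ for every $i$.

The function $\EE[\xi_i\mid\eta]$ does not depend on $i$. Since $\EE\xi_i=0$ and $\EE\,\xi_i\eta=Ka$, we can write
\[
\xi_i=\langle Ka,\eta\rangle+H(\eta)+\zeta_i,
\]
where $H$ contains only Hermite polynomials of degree at least two, and $\EE[\zeta_i\mid\eta]=0$. The three terms are orthogonal, so
\begin{equation}\label{pyth}
\EE H^2+\EE\zeta_i^2=a^T(K-K^2)a .
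\end{equation}

Let $\bar\zeta=(k+1)^{-1}\sum_i\zeta_i$. For fixed $\eta$, consider the Hoeffding decomposition $\zeta_i=\sum_A\zeta_{i,A}$ in the variables $Z_0,\dots,Z_k$. It involves only non-empty sets $A$ with $i\notin A$, so each $A$ occurs for at most $k$ values of $i$. Terms with different $A$ are orthogonal. The Cauchy--Schwarz inequality therefore gives
\[
\EE\bar\zeta^2\le\frac{k}{(k+1)^2}\sum_i\EE\zeta_i^2=v^2\,\EE\zeta_0^2 .
\]

Corresponding coordinates of $\eta$ and $\tilde\eta$ have correlation $\sqrt v$. Conditioning on $\tilde\eta$ thus multiplies the squared norm of a Hermite component of degree $m$ by $v^m$. Let $\mathcal F=\sigma(Z_0,\dots,Z_k,\tilde\eta)$. The vector $Y$ is $\mathcal F$-measurable, and $\bar\zeta$ is orthogonal to every function of $\tilde\eta$. Averaging over $i$, we obtain
\begin{align*}
a^TJ(Y)a&\le\EE\big(\EE[\langle Ka,\eta\rangle+H(\eta)\mid\tilde\eta]\big)^2+\EE\big(\EE[\bar\zeta\mid\mathcal F]\big)^2\\
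&\le v\,a^TK^2a+v^2\,\EE H^2+v^2\,\EE\zeta_0^2 .
\end{align*}
By \eqref{pyth}, $J(Y)\le vK^2+v^2(K-K^2)$.

The vector $\sqrt v\,Y$ is distributed as a translate of $\mu X+\eta$, where $\mu=v^{1/2-2/\al}=v^{-1/\g}$. Hence
\[
J(\mu X+\eta)\le K^2+v(K-K^2).
\]
For $0<x\le1$ we have
\[
\frac1{x^2+v(x-x^2)}-1=\frac{1-x}{x}\Big(1+\frac{1-v}{v+(1-v)x}\Big)\ge(2-v)\,\frac{1-x}{x}.
\]
Inversion reverses the order of positive definite matrices, so $Q_{\mu X}(I)\ge(2-v)Q_X(I)$.

By stability and \eqref{Q}, the matrix $Q_{\la X}(I)$ is non-decreasing in $\la$. Applying the last inequality $j=\lfloor\g\ln\la/\ln(1/v)\rfloor$ times gives $Q_{\la X}(I)\ge(2-v)^jQ_X(I)$. As $k\to\infty$ we have $v\to1$ and $(2-v)^j\to\la^\g$.
\end{proof}

\subsection{Existence and uniqueness}

For $\mu\ge1$, Lemma \ref{main} gives
\begin{equation}\label{contr}
Q_X(\mu S)=\mu\,Q_{X/\sqrt\mu}(S)\le\mu^{1-\g/2}Q_X(S).
\end{equation}
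The positive definite matrices form a complete space under Thompson's metric \cite{Tho},
\[
{\rm dist}(S,S')=\min\{\ln\mu:\ \mu^{-1}S\le S'\le\mu S\}.
\]
By \eqref{contr} and monotonicity, $Q_X$ is a contraction with constant $1-\g/2<1$. It therefore has a unique fixed point $\Sigma(X)$, to which its iterates converge from any starting point. (Cohen and Peng \cite{CP} use a contraction of this kind to compute Lewis weights.)

If $S\le Q_X(S)$, the iterates increase, and so $S\le\Sigma(X)$. By \eqref{Q} this observation applies to the vector $BX+Z$ and the matrix $B\Sigma(X)B^T$, which proves \eqref{marg}. For invertible $B$ and $Z=0$, applying it also to $B^{-1}$ gives equality. Part 1 is proved.

\subsection{Entropy bounds}

For part 2 we may assume $\Sigma(X)=I$. By \eqref{cov},
\[
\EE\Cov(\eta\mid uX+\eta)=I-(I+Q_{uX}(I))^{-1}.
\]
Lemma \ref{main} now shows that, for every $u>0$,
\begin{equation}\label{eig}
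\text{the eigenvalues of }\EE\Cov(\eta\mid uX+\eta)\text{ lie between }\frac{u^\g}{1+u^\g}\text{ and }\frac{u^2}{1+u^2}.
\end{equation}
Let $m(u)$ be the trace of this matrix. By \eqref{immse} and the convergence $h(\la X+\eta)-n\ln\la\to h(X)$,
\[
h(X+\eta)-h(\eta)=\int_0^1m(u)\,\frac{\dd u}u,\qquad h(X+\eta)-h(X)=\int_1^\infty\big(n-m(u)\big)\,\frac{\dd u}u .
\]
By \eqref{eig}, both integrals lie between $\frac n2\ln2$ and $\frac n\g\ln2$. Since $1/\g-1/2=2/\al-1$, part 2 follows. For later use we note that \eqref{immse} and \eqref{eig} also give
\begin{equation}\label{incr}
\frac n2\ln\la\le h(\la X+G_{\Sigma(X)})-h(X+G_{\Sigma(X)})\le\frac n2\ln\frac{1+\la^2}2,\qquad\la\ge1 .
\end{equation}

For part 3 we return to the original coordinates. Write $G_1-\EE[G_1\mid G_2,\dots,G_n]=\sigma\xi$, with $\sigma>0$ and $\xi$ standard normal. Then $\xi=\langle w,\Sigma(X)^{-1/2}G\rangle$ for a unit vector $w$. The vector $uX+G$ is a function of $(uX_1/\sigma+\xi,X_2,\dots,X_n)$ and of $(G_2,\dots,G_n)$, and the latter is independent of $(X,\xi)$. Hence, for $u\le1$, \eqref{eig} gives
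\[
\EE\big(\xi-\EE[\xi\mid uX_1/\sigma+\xi,X_2,\dots,X_n]\big)^2\le\EE\big(\xi-\EE[\xi\mid uX+G]\big)^2\le\frac{u^\g}{1+u^\g}.
\]
By \eqref{immse},
\[
h(X_1\mid X_2,\dots,X_n)\le h(X_1+\sigma\xi\mid X_2,\dots,X_n)\le h(\sigma\xi)+\g^{-1}\ln2 .
\]
This is part 3. \qed

\section{Proof of Theorem \ref{T2}}

Write $\Sigma_\La=\Sigma(X_\La)$, $\La_N=\{1,\dots,N\}^d$ and $n=N^d$.

\subsection{Prediction error and conditional entropy}

For any law, entropy bounds the prediction error from below; this is the idea used in \cite{Kan,SSW}. For stable laws the bound can be reversed.

\begin{lem}\label{err}
For every finite $F\subset\ZZ^d\setminus\{0\}$ we have $e_p(F)\asymp\exp h(X_0\mid X_F)$.
\end{lem}

\begin{proof}
If $V$ is a function of $X_F$, the maximum entropy bound for a given $p$th moment yields
\[
h(X_0\mid X_F)\le h(X_0-V)\le p^{-1}\ln\EE|X_0-V|^p+C .
\]
This proves the lower bound for $e_p(F)$.

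Let $X_0'$ be a conditionally independent copy of $X_0$ given $X_F$, and put $\Delta=X_0-X_0'$. We may realize $X'_0$ as a function of $X_F$ and an independent uniform variable. Fixing a suitable value of that variable shows that $e_p(F)^p\le\EE|\Delta|^p$. Let
\[
\psi(\theta)=\EE\cos\theta\Delta=\EE\big|\EE[e^{{\rm i}\theta X_0}\mid X_F]\big|^2 .
\]
Since $\Delta$ has a density, $0\le\psi(\theta)<1$ for $\theta>0$.

Suppose that $u^\al=\sum_j\theta_j^\al$, a finite sum with $\theta_j>0$. Then $u(X_0,X_F)$ is distributed as a translate of $\sum_j\theta_j(X_0^{(j)},X_F^{(j)})$, with independent copies. Conditioning on all the $X_F^{(j)}$ instead of their weighted sum, we get $\psi(u)\le\prod_j\psi(\theta_j)$ by Jensen's inequality. Consequently, for all $u,\theta>0$,
\[
\psi(u)\le\psi(\theta)^{\lfloor(u/\theta)^\al\rfloor}\le\exp\big\{1-(1-\psi(\theta))(u/\theta)^\al\big\}.
\]
Thus $L=\int_0^\infty\psi(u)\,\dd u$ is finite and at most $C\theta(1-\psi(\theta))^{-1/\al}$. In other words, $1-\psi(\theta)\le C\min(1,(\theta/L)^\al)$. As $p<\al$,
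\[
\EE|\Delta|^p=C\int_0^\infty(1-\psi(\theta))\,\theta^{-1-p}\,\dd\theta\le CL^{-p}.
\]
Let $q$ be the conditional density of $X_0$ given $X_F$. Jensen's inequality and Plancherel's identity give
\[
h(X_0\mid X_F)\ge-\ln\EE\int_\RR q(x)^2\,\dd x=\ln(\pi/L).
\]
Hence $e_p(F)\le C/L\le C\exp h(X_0\mid X_F)$.
\end{proof}

Functions of finitely many coordinates are dense in $L^p$. So for an infinite set, $e_p$ is the infimum of its values on the finite subsets.

\subsection{The limit covariance, prediction and interpolation}

Let $b$ be finitely supported. By \eqref{marg}, the form $b^T\Sigma_\La b$ is non-increasing in $\La\supset{\rm supp}\,b$. It therefore converges. By polarization and stationarity the limit is $r[b]$ for a positive semidefinite function $r$. This proves part 1, and also
\begin{equation}\label{mono}
r[b]=\inf_\La b^T\Sigma_\La b .
\end{equation}

Put $\bar h=\inf_Fh(X_0\mid X_F)$, the infimum being over finite $F\subset\mathcal P$. By Lemma \ref{err}, $e_p(\mathcal P)\asymp e^{\bar h}$. Consider the chain rule
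\[
h(X_{\La_N})=\sum_{t\in\La_N}h(X_t\mid X_s:\ s\in\La_N,\ s<t).
\]
Each term lies between $\bar h$ and $h(X_0)$, and it is at most $h(X_0\mid X_F)$ whenever $t+F\subset\La_N$. Hence $n^{-1}h(X_{\La_N})\to\bar h$.

In the same way $\det\Sigma_{\La_N}=\prod_{t\in\La_N}\sigma_t^2$, where $\sigma_t^2$ is the minimum of $b^T\Sigma_{\La_N}b$ subject to $b_t=1$ and $b_s=0$ for $s>t$. Put $\sigma^2=\exp\int\ln g$. By \eqref{class}, \eqref{marg} and \eqref{mono}, $\sigma^2\le\sigma_t^2\le\Sigma(X_0)$. Given $\delta>0$, choose $b$ as in the first formula of \eqref{class} and a finite $F\supset{\rm supp}\,b$ with $b^T\Sigma_Fb\le\sigma^2+\delta$. Then $\sigma_t^2\le\sigma^2+\delta$ whenever $t+F\subset\La_N$. It follows that
\[
n^{-1}\ln\det\Sigma_{\La_N}\to\int\ln g .
\]
Part 2 of Theorem \ref{T1} now gives
\[
2^{1-2/\al}\sqrt{2\pi e}\;\sigma\le e^{\bar h}\le2^{2/\al-1}\sqrt{2\pi e}\;\sigma ,
\]
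and part 2 is proved.

By Lemma \ref{err} and part 3 of Theorem \ref{T1}, for finite $\La\ni0$ we have
\[
e_p(\La\setminus\{0\})^2\le C\min_{b_0=1}b^T\Sigma_\La b .
\]
Taking the infimum over $\La$ and using \eqref{mono} and \eqref{class}, we obtain part 3.

\subsection{Filtering}

For a real integrable function or a finite measure $w$ on $\TT^d$, let $T_N(w)$ be the Toeplitz matrix of its Fourier coefficients, indexed by $\La_N$. We use two classical facts.
\begin{enumerate}
\item[(S1)] If $w\in L^1$, the empirical distribution of the eigenvalues of $T_N(w)$ converges weakly to the distribution of $w$ \cite{TZ}.
\item[(S2)] If $\nu$ is a finite positive measure whose absolutely continuous part has density $w$, then $n^{-1}\ln\det T_N(\nu)\to\int\ln w$. This follows from \eqref{class} by the factorization used above.
\end{enumerate}

For $1<\la\le2$ and $S>0$ put
\[
\Psi_\la(S)=h(\la X_{\La_N}+G_S)-h(X_{\La_N}+G_S).
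\]
If $X'$ is an independent copy of $(\la^\al-1)^{1/\al}X_{\La_N}$, then $\Psi_\la(S)=\MI(X';X'+X_{\La_N}+G_S)$. In particular $\Psi_\la$ is non-increasing in $S$.

\begin{lem}\label{stab}
Let $0<S_N\le\Sigma_{\La_N}$, and suppose that for all $1<\la\le2$
\begin{equation}\label{hyp}
\limsup_{N\to\infty}\,n^{-1}\Psi_\la(S_N)\le\frac12\ln\frac{1+\la^2}2 .
\end{equation}
Then for every $0<\tau\le1/2$ the matrix $(1-\tau)T_N(g)-S_N$ has $o(n)$ positive eigenvalues.
\end{lem}

\begin{proof}
By \eqref{mono}, $T_N(g)\le\Sigma_{\La_N}$. It suffices to bound the number $k$ of positive eigenvalues of $(1-\tau)\Sigma_{\La_N}-S_N$. Choose linear coordinates in which $\Sigma_{\La_N}=I$, and denote the vector $X_{\La_N}$ in these coordinates by $U$. This changes neither $k$ nor $\Psi_\la$. There is an orthogonal projection $P$ of rank $k$ such that $S_N\le I-\tau P$. By \eqref{bruijn},
\[
\Psi_\la(S_N)-\Psi_\la(I)\ge\frac12\int_0^\tau\tr\Big(P\big[J(U+G_{I-tP})-J(\la U+G_{I-tP})\big]\Big)\,\dd t .
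\]
By \eqref{Q} and \eqref{contr}, $\frac12I\le Q_U(I-tP)\le I$. Thus $M=J(U+G_{I-tP})^{-1}$ is at most $2I$. Lemma \ref{main} gives $J(\la U+G_{I-tP})^{-1}\ge M+aI$, where $a=(\la^\g-1)/2\le3/2$. The expression in square brackets is therefore at least
\[
M^{-1}-(M+aI)^{-1}\ge\frac{a}{2(2+a)}\,I\ge\frac a7\,I .
\]
Together with the lower bound in \eqref{incr} this yields
\[
\Psi_\la(S_N)\ge\frac n2\ln\la+\frac{\tau(\la^\g-1)}{28}\,k .
\]
Since $\frac12\ln\frac{1+\la^2}{2\la}\le(\la-1)^2/4$, assumption \eqref{hyp} implies
\[
\limsup_{N\to\infty}\frac kn\le\frac{7(\la-1)^2}{\tau(\la^\g-1)}.
\]
The right side tends to zero as $\la\downarrow1$.
\end{proof}

We now prove part 4. The field $b*X$ is stationary, stable and non-degenerate. Write $(b*X)_{\La_N}=BX_{\La_N^+}$, where $\La_N^+$ is a cube with $n+o(n)$ points. The matrix $B$ has full row rank and norm at most $\|b\|_1$. Let $\nu$ be the spectral measure of $r$, and put $S_N=B\Sigma_{\La_N^+}B^T$. By \eqref{marg} and \eqref{mono},
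\[
\Sigma\big((b*X)_{\La_N}\big)\ge S_N\ge T_N(|\hat b|^2\nu).
\]
Passing to the limit along translates of the cubes gives $g_{b*X}\ge|\hat b|^2g$.

Applying $B$ cannot increase mutual information. So the upper bound in \eqref{incr}, for $X_{\La_N^+}$, shows that \eqref{hyp} holds for the field $b*X$ and the matrices $S_N$.

Next, $S_N-T_N(|\hat b|^2g)$ is a sum of two positive semidefinite matrices. The first is $S_N-T_N(|\hat b|^2\nu)$. Its trace is $o(n)$, because the diagonal entries of $\Sigma_{\La_N^+}$ are bounded and tend to $r(0)$ away from the boundary. The second is $T_N(\nu_s)$, where $\nu_s$ is the singular part of $|\hat b|^2\nu$. By (S2), $\ln\det(I+T_N(\nu_s))=o(n)$. Hence, for every $\delta>0$, each of the two matrices has $o(n)$ eigenvalues above $\delta$.

Lemma \ref{stab} now shows that $T_N\big((1-\tau)g_{b*X}-|\hat b|^2g-2\delta\big)$ has $o(n)$ positive eigenvalues. By (S1) its symbol is non-positive almost everywhere. Letting $\tau,\delta\to0$ completes the proof. \qed

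\section{Proof of Theorem \ref{T3}}

\subsection{The case of a general $S\al S$ field}

Let $\La\subset\La'$, and let $\Gamma'$ be the spectral measure of $X_{\La'}$. Then
\[
R(X_\La)=\int_{\{s_\La\ne0\}}s_\La s_\La^T\,|s_\La|^{\al-2}\,\Gamma'(\dd s).
\]
Since $|s_\La|\le1$, this matrix dominates the restriction of $R(X_{\La'})$ to $\La$. The argument of Section 4.2 shows that $\rho_\infty$ exists and that $\ln\det R(X_{\La_N})\ge n\int\ln f$. As $e_p(\mathcal P)\asymp e^{\bar h}$, it remains to prove that every non-degenerate $S\al S$ vector $U$ in $\RR^n$ satisfies
\begin{equation}\label{hR}
h(U)\ge\al^{-1}\ln\det R(U)-Cn .
\end{equation}

Let $\Gamma$ be the spectral measure of $U$. Take a Poisson process of points $z_i=x_is_i$ with intensity $a_\al x^{-1-\al}\dd x\,\Gamma(\dd s)$, $x>0$, and put $M=\sum_iz_iz_i^T$. For a suitable $a_\al>0$, the function $\EE\exp(-\theta^TM\theta/2)$ is the characteristic function of $U$. We may thus take $U$ to be conditionally centred Gaussian with covariance $M$.

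Let $M_1$ be the part of the sum with $|z_i|\le1$. Conditioning on $M$ gives
\[
J(U+\eta)\le\EE(I+M)^{-1}\le\EE(I+M_1)^{-1}.
\]
We have $\bar M:=\EE M_1=2aR(U)$, with $a>0$ depending only on $\al$. Also $\EE|(M_1-\bar M)w|^2\le w^T\bar Mw$ for all $w$, because $|z_i|\le1$. For any $v$,
\[
v^T(I+M_1)^{-1}v=\min_w\big\{|v-M_1w|^2+w^TM_1w\big\}.
\]
Choosing $w=(2I+\bar M)^{-1}v$ and taking expectations, we find
\[
v^TJ(U+\eta)v\le|v-\bar Mw|^2+2w^T\bar Mw=v^T\big(I+aR(U)\big)^{-1}v .
\]
Apply this to $uU$, for which $R(uU)=u^\al R(U)$. By \eqref{cov} and \eqref{immse},
\[
h(\la U+\eta)-h(\eta)\ge\al^{-1}\ln\det\big(I+a\la^\al R(U)\big).
\]
Subtracting $n\ln\la$ and letting $\la\to\infty$ gives \eqref{hR}. Part 1 is proved.

\subsection{The case of a linear field: the densities $f$ and $g$}

For the field \eqref{lin},
\[
R(X_\La)_{s,t}=\sum_kc_{s-k}c_{t-k}\Big(\sum_{u\in\La}c_{u-k}^2\Big)^{(\al-2)/2},
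\]
where terms with $c_{s-k}c_{t-k}=0$ are omitted. The terms are dominated by $(c_{s-k}^2+c_{t-k}^2)^{\al/2}$, which is summable. Dominated convergence gives $f=\|c\|_2^{\al-2}|\hat c|^2$.

Let $D=(c_{t-k})_{t\in\La_N,\,k\in\ZZ^d}$, so that $X_{\La_N}=D\e$ and $DD^T=T_N(|\hat c|^2)$.

\begin{lem}\label{info}
Let $\e'$ be a field of i.i.d.\ $S\al S$ variables. Let $\zeta$ be an independent i.i.d.\ field, where $\zeta_0$ is the sum of a non-degenerate centred normal variable and an independent $S\al S$ variable, possibly zero. Then, for every $\beta>0$,
\[
\limsup_{N\to\infty}\,n^{-1}\MI\big(D\e';\,D\e'+D\zeta+G_{\beta I}\big)\le\MI(\e_0';\e_0'+\zeta_0).
\]
\end{lem}

\begin{proof}
Split $D\e'=V+V'$ into the contributions of the innovations inside and outside $\La_N$, and put $Z=D\zeta+G_{\beta I}$. The information in question equals
\[
h(V+V'+Z)-h(Z)=\MI(V;V+Z)+\MI(V';V+V'+Z).
\]
By data processing the first term is at most $n\,\MI(\e'_0;\e'_0+\zeta_0)$. The second is at most
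\[
\MI(V';V'+G_{\beta I})\le\sum_{t\in\La_N}\big(h(V_t'+G_\beta)-h(G_\beta)\big).
\]
Here $V'_t$ is distributed as $a_t\e_0'$, with $a_t^\al=\sum_{k\notin\La_N}|c_{t-k}|^\al$. The numbers $a_t$ are bounded and tend to zero as the distance from $t$ to the boundary grows. By \eqref{immse} the same is true of the terms of the last sum, which is therefore $o(n)$.
\end{proof}

A vector of finitely many innovations solves \eqref{fix} with the matrix $\kappa I$. Apply \eqref{marg} to such vectors, with $Z$ the contribution of the remaining innovations, and let the finite set increase. This gives
\[
\Sigma_{\La_N}\ge S_N:=\kappa DD^T ,
\]
and hence $g\ge\kappa|\hat c|^2$.

Now assume that $\hat c\ne0$ almost everywhere. We verify \eqref{hyp} for these $S_N$. Fix $0<\delta<1$. By (S1) there is $\beta>0$ such that, for large $N$, at most $\delta n$ eigenvalues of $S_N$ are smaller than $\beta/\delta$. Take an orthonormal basis of eigenvectors. Let the rows of $B'$ be the eigenvectors with these small eigenvalues, and let the rows of $B$ be the others.

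Let $\e'$ be an independent copy of $(\la^\al-1)^{1/\al}\e$. Put $Z=D\e+G_{S_N}$ and $Y=D\e'+Z$. Then
\begin{equation}\label{split}
\Psi_\la(S_N)=\MI(D\e';BY)+\big[h(B'Y\mid BY)-h(B'Z\mid BZ)\big].
\end{equation}
The vector $\la Z$ is distributed as $Y+G_{(\la^2-1)S_N}$. Adding an independent vector to $Y$ cannot decrease $h(B'Y\mid BY)$, as one sees by conditioning on the added vector. So the bracket in \eqref{split} is at most $\delta n\ln\la$.

For the first term, note that $BS_NB^T\ge B((1-\delta)S_N+\beta I)B^T$. By data processing, it is at most the information in Lemma \ref{info}, with $\zeta_0$ distributed as $\e_0+G_{(1-\delta)\kappa}$. Therefore
\[
\limsup_{N\to\infty}\,n^{-1}\Psi_\la(S_N)\le h(\la\e_0+G_{(1-\delta)\kappa})-h(\e_0+G_{(1-\delta)\kappa})+\delta\ln\la .
\]
The right side is continuous in $\delta$ by \eqref{immse}. Letting $\delta\to0$ and applying \eqref{incr} to $\e_0$, we obtain \eqref{hyp}.

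Lemma \ref{stab} and (S1) now give $(1-\tau)g\le\kappa|\hat c|^2$ almost everywhere, for every small $\tau>0$. Part 2 is proved.

\subsection{The case of a linear field: the errors}

Suppose first that $\hat c$ vanishes on a set of positive measure. Lemma \ref{info}, with $\e'=\e$ and standard normal $\zeta_0$, gives
\[
h(X_{\La_N})\le h(D\e+D\zeta+G_{\beta I})\le\frac12\ln\det\big(2\pi e(DD^T+\beta I)\big)+Cn+o(n).
\]
By (S2), $\bar h\le C+\frac12\int\ln(|\hat c|^2+\beta)$. Letting $\beta\to0$ shows that $\bar h=-\infty$. Both errors are then zero, as asserted.

Suppose now that $\hat c\neq0$ almost everywhere. The bounds for prediction and the upper bound for interpolation follow from Theorem \ref{T2}, since $g=\kappa|\hat c|^2$. For the remaining lower bound we may assume that $1/\hat c\in L^2$. Let $y\in\ell^2$ satisfy $\hat y=1/\hat c$, so that $c*y$ is the unit mass at the origin.

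Write $\e_k=A_k^{1/2}\eta_k$, with independent positive $\al/2$-stable $A_k$ and standard normal $\eta_k$. Note that $\EE A_0^{-1}=\int_0^\infty\EE e^{-sA_0}\,\dd s<\infty$. Given $A=(A_k)$, the field is Gaussian. If $b$ is finitely supported and $b_0=1$, then $\sum_tb_tX_t=\sum_kv_k\e_k$, where $\sum_kv_ky_k=1$. By the Cauchy--Schwarz inequality, the conditional variance of this sum satisfies
\[
\sum_kA_kv_k^2\ge\Big(\sum_ky_k^2A_k^{-1}\Big)^{-1}.
\]
For every finite $F\not\ni0$, Jensen's inequality therefore gives
\[
h(X_0\mid X_F)\ge h(X_0\mid X_F,A)\ge\frac12\ln\frac{2\pi e}{\|y\|_2^2\,\EE A_0^{-1}}.
\]
Since $\|y\|_2^2=\int|\hat c|^{-2}$, Lemma \ref{err} completes the proof. \qed

\end{document}
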